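# Failure Probabilities of Hybrid Methods in Polynomial Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Aspman, Bareilles, Kungurtsev, Mareček and Takáč reads a point off a moment relaxation, estimates its active constraints, and switches to Newton's method once Smale's α-test holds. We ask whether this finds the global minimizer more often than the relaxation alone. We fix a regular compact feasible set with a corner and draw an objective of degree at least four at random. The order-$r$ relaxation is then inexact with probability $r^{-4+o(1)}$. The hybrid method with its original active-set estimate also fails with probability $r^{-4+o(1)}$. If the α-test is tried on every candidate active set, the failure probability drops to $r^{-6+o(1)}$. All three exponents are sharp, and none depends on the dimension, the degree or the constraints.

## 1 Introduction

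### 1.1 Context: moment relaxations followed by Newton's method

We study the polynomial problem
$$
f^\star=\min_{x\in K}f(x),\qquad K=\{x\in\mathbb R^n:\ g_i(x)\ge0\ (i\in\mathcal I),\ \ g_j(x)=0\ (j\in\mathcal E)\}.
$$
Lasserre's relaxation of order $r$ [9] returns a lower bound $\rho_r\le f^\star$ and a vector $x_r$ of first moments. It is *exact* if the error $e_r=f^\star-\rho_r$ is zero.

Aspman et al. [1] propose not to wait for exactness. They start Newton's method from $x_r$ as soon as a computable test guarantees quadratic convergence. Their analysis says that the switch eventually happens. However, Nie [10] showed that generic problems also eventually have an exact relaxation. A qualitative statement therefore cannot tell whether the Newton phase saves relaxation orders.

Quantitative results are available for the relaxation alone. Huang [8] bounds the first exact order in terms of the conditioning of the instance. Blomenhofer et al. [5] announce, with formal proofs, that the worst-case error for regular constraints is $\Theta(r^{-4})$. The closest work is by Baldi, Kozhasov and Slot [3], on random forms on the sphere. They show that, for each $M$, the error is $O(r^{-M})$ outside an event of probability at most $r^{-2/3+o(1)}$. They also announce that the expected error is $r^{-32}$ up to logarithms, in dimension and degree at least four. Their setting has no inequality constraints, and their bounds concern the error rather than exactness or Newton's method.

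**Example 1.1 (Two-dimensional example).** On $[0,1]^2$, described by four linear inequalities, consider
$$
f=x_1x_2+x_2^2+x_1^4+a_1x_1+a_2x_2+bx_1^2+\kappa x_1^3 .
$$
The following count is only a guide; Section 5.3 makes it rigorous. The relaxation cannot certify $x_1x_2\ge0$ within distance $r^{-2}$ of the origin. It is thus inexact when $a_1$ and $a_2$ are both of size $r^{-2}$, which has probability $r^{-4}$. Given the right active set, Newton's method repairs the error unless the curvature $b$ is also small. The critical sizes are then $a_1\sim r^{-8/3}$, $a_2\sim r^{-2}$ and $b\sim r^{-4/3}$, whose product is $r^{-6}$.

### 1.2 The active-set estimate and the α–β test

We recall the two ingredients of [1].

**Active-set estimate.** Following an idea of [6], let
$$
\omega(x)=\inf_{\lambda_{\mathcal I}\ge0,\ \lambda_{\mathcal E}}\ \Big\|\nabla f-\sum_i\lambda_i\nabla g_i\Big\|+\|g_{\mathcal E}\|+\|[-g_{\mathcal I}]_+\|+|\lambda_{\mathcal I}^\top g_{\mathcal I}|,
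$$
with all functions evaluated at $x$. The estimated active set is
$$
\mathcal A(x)=\{i\in\mathcal I: g_i(x)\le-1/\log\omega(x)\},\qquad\text{where } -1/\log0=0 .
$$

**The test.** For $\mathcal A\subseteq\mathcal I$, consider the reduced KKT system
$$
\Phi_{\mathcal A}(x,\lambda)=\Big(\nabla f(x)-\sum_{i\in\mathcal E\cup\mathcal A}\lambda_i\nabla g_i(x),\ \ g_{\mathcal E\cup\mathcal A}(x)\Big),
$$
with Jacobian $J$ and degrees $d_i$. Let $\zeta=(x,\lambda)$, where $\lambda$ is the least-squares multiplier at $x$. Put $\beta=\|J(\zeta)^{-1}\Phi_{\mathcal A}(\zeta)\|$, $\|\zeta\|_1^2=1+\|\zeta\|^2$, and
$$
\hat\alpha=\beta\,\frac{(\max_i d_i)^{3/2}}{2\|\zeta\|_1}\,\max\Big\{1,\ \|\Phi_{\mathcal A}\|_p\,\big\|J(\zeta)^{-1}\operatorname{diag}\big(d_i^{1/2}\|\zeta\|_1^{d_i-1}\big)\big\|\Big\},
$$
where $\|\cdot\|_p$ is the Bombieri–Weyl norm. We say that $x$ *passes with* $\mathcal A$ if $\hat\alpha$ is defined, $\hat\alpha\le\alpha_0=(13-3\sqrt{17})/4$, and the primal Newton iterates from $\zeta$ converge to the global minimizer.

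### 1.3 Contributions and outline

We compare three probabilities over a random objective:
$$
p_r^{\rm ex}=\mathbb P(e_r>0),\quad p_r^{\rm id}=\mathbb P\big(x_r\text{ does not pass with }\mathcal A(x_r)\big),\quad p_r^{\rm all}=\mathbb P(x_r\text{ passes with no }\mathcal A).
$$
A *corner* is a point of $K$ where at least two inequality constraints are active.

**Theorem 1.2 (Main result, informal version).** *On every regular compact feasible set with a corner, $p_r^{\rm ex}$ and $p_r^{\rm id}$ are $r^{-4+o(1)}$, whereas $p_r^{\rm all}=r^{-6+o(1)}$.*

Theorem 5.1 is the precise statement. Section 2 converts local sums of squares into polynomial certificates. Section 3 shows that these exist unless the objective has many *flat points*. Section 4 determines the radius within which the α-test succeeds. Section 5 counts flat points and constructs matching hard instances.

**Notations.** $\mathcal P_d$ is the space of polynomials of degree at most $d$, with a fixed Euclidean norm. We fix $\eta\in(0,1/100)$, take $r$ large, and set
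$$
\varepsilon=r^{-1+\eta},\qquad\delta=\varepsilon^2 .
$$
Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the constraints, $d$ and $\eta$, but not on $r$ or $f$. A polynomial is *bounded* if its degree and norm are $O(1)$. The symbol $O(r^{-\infty})$ means $O(r^{-M})$ for every $M$. We write $\Delta(a,\varrho)$ for the open complex polydisc of centre $a$ and radius $\varrho$.

## 2 Moment relaxations and local certificates

In this section, we fix the setting and show that the order-$r$ relaxation can reproduce sums of squares that vary at scale $\varepsilon$.

Let $Q_r$ be the cone of polynomials $s_0+\sum_{i\in\mathcal I\cup\mathcal E}s_ig_i$ with $\deg s_0\le2r$ and $\deg s_i\le2r-2\lceil\deg g_i/2\rceil$, where $s_0$ and the $s_i$, $i\in\mathcal I$, are sums of squares. Let $Q=\bigcup_rQ_r$. A linear functional $L$ on $\mathcal P_{2r}$ is *feasible* if $L(1)=1$ and $L\ge0$ on $Q_r$. Then $\rho_r(f)$ is the infimum of $L(f)$ over feasible $L$.

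**Qualification conditions.** We assume throughout that $K\ne\emptyset$ and:

- **(A1)** $R_0^2-\|x\|^2\in Q$ for some $R_0$.
- **(A2)** At every point of $K$, the gradients of the equality and active inequality constraints are linearly independent (LICQ).

By (A1) and telescoping, $R_0^{2|\alpha|}-x^{2\alpha}\in Q_{|\alpha|+C}$. Hence $1$ is an interior point of $Q_{r+C}\cap\mathcal P_{2r}$. It follows that feasible functionals are uniformly bounded on $\mathcal P_d$ for large $r$. By separation, it also follows that
$$
\rho_r(f)>a\ \Longrightarrow\ f-a\in Q_{r+C}.\tag{1}
$$

The functions $f^\star$ and $\rho_r$ are finite and concave on $\mathcal P_d$, hence differentiable almost everywhere. Where both are differentiable, the minimizer $x^\star$ is unique, and $L(x)$ has the same limit $x_r$ along all minimizing sequences. For a linear form $\ell$,
$$
\tfrac{d}{d\theta}\,e_r(f+\theta\ell)\big|_{\theta=0}=\ell(x^\star-x_r).\tag{2}
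$$
Since $e_r\ge0$, exactness implies $x_r=x^\star$ at such $f$. For almost every $f$, strict complementarity and the second-order sufficient condition also hold at $x^\star$ [14]. We discard the exceptional null sets when computing probabilities.

**Charts.** Let $w(x)=(R+x_1,\dots,R+x_n,g_{\mathcal I}(x))$. We take $R$ so large that all $w_a$ and $2R-w_a$ lie in $Q$, and that $|x_j|<R$ and $g_i<2R$ on $K$. Put $m=n-|\mathcal E|$.

By LICQ, near each point of $K$ the manifold $\{g_{\mathcal E}=0\}$ has analytic coordinates $z\in\mathbb R^m$ consisting of the active $g_i$ and some of the $R+x_j$. In such a chart $K=\{z\ge0\}$, and the remaining inequalities are bounded away from zero. We fix finitely many charts, each extending slightly beyond its domain, and compact pieces of their domains whose relative interiors cover $K$.

For a polynomial $F$, we write $F(z)$ for its expression in a chart, and set $\tilde F(u)=F(u_1^2,\dots,u_m^2)$. A *centre* is a point $a\ge0$ such that $(a_1^2,\dots,a_m^2)$ lies in the compact piece.

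**Definition 2.1.** A function $h$ on a polydisc is *admissible* if it is holomorphic, real at real points, and takes equal values at points that differ only by signs of coordinates. A polynomial $F$ has an *$\varepsilon$-certificate* if, for every centre $a$, the function $\tilde F$ is on $\Delta(a,c\varepsilon)$ a sum of $O(1)$ terms $h^2$ or $u_l^2h^2$, with $h$ admissible and $|h|\lesssim1$.

For $\bar x\in K$, put
$$
V_{\bar x}=\|x-\bar x\|^2+\sum_{i\in\mathcal I:\ g_i(\bar x)=0}g_i .
$$

**Proposition 2.2 (From local to polynomial certificates).** *Let $F$ be a bounded polynomial with an $\varepsilon$-certificate, and let $L$ be feasible at order $r$. Then:*

1. *$L(F)\ge-O(r^{-\infty})$;*
2. *if $F(\bar x)=0$ with $\bar x\in K$, then $L(F)\ge-O(r^{-\infty})\,L(V_{\bar x})$.*

*Proof. Item 1.* Treat the $w_a$ as independent variables, with $x_j=w_j-R$, and write $w_a=R(1-\cos\theta_a)$. Polynomials in $w$ are then the trigonometric polynomials that are even in each $\theta_a$.

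Let $\varphi_l$ list the functions $w_i-g_i(x)$, $i\in\mathcal I$, and $g_j(x)$, $j\in\mathcal E$. Their common zero set $\mathcal M$ in the torus is the preimage of $w(K)$. Their differentials are independent on $\mathcal M$, by LICQ and because $\sin\theta_a\ne0$ unless $a$ is an active inequality.

Call a function on the torus *tame* if it is even in each variable and, for every $j$, its derivatives of order $j$ are $O_j(\varepsilon^{-C-j})$. In a chart, $u_l=\pm\sqrt{2R}\sin(\theta_a/2)$ for the corresponding index $a$. Glue the local sums of squares using an even partition of unity $\sum\chi_\nu(u)^2=1$ at scale $c\varepsilon$, and a fixed quadratic partition of unity subordinate to the charts. This gives
$$
F=\sum_\nu w_{a_\nu}h_\nu^2\quad\text{on }\mathcal M\qquad(w_0=1),
$$
with $O(\varepsilon^{-m})$ tame functions $h_\nu$. By Hadamard's lemma and averaging over sign changes, the difference of the two sides equals $\sum_l\varphi_l\psi_l$ on the whole torus, with $\psi_l$ tame.

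Let $|\cdot|_1$ denote the sum of the absolute values of the Fourier coefficients. It is submultiplicative. Truncate $h_\nu$ and $\psi_l$ at degree $k=\lfloor cr\rfloor$. A tame function has $|\cdot|_1\le r^C$, and its truncation error is $O(r^{-\infty})$ because $k\varepsilon\asymp r^\eta$. Substituting $w=w(x)$, we obtain
$$
F=s+E(w(x)),\qquad s\in Q_{Ck},\quad\deg E\lesssim k,\quad|E|_1=O(r^{-\infty}).\tag{3}
$$

Let $T=\prod_a\cos(\alpha_a\theta_a)$ have degree $O(k)$. We claim that $1-T^2\in Q_{Ck}$. First,
$$
2R^3\sin^2\theta_a=w_a^2(2R-w_a)+(2R-w_a)^2w_a\in Q .
$$
Next, $\sin^2(\alpha_a\theta_a)$ is $\sin^2\theta_a$ times the square of a polynomial. Finally, the identity $1-A^2B^2=(1-A^2)+A^2(1-B^2)$ handles products. Choose $c$ so that $Ck\le r-1$. Then $|L(T)|\le L(T^2)^{1/2}\le1$, and (3) proves item 1.

*Item 2.* Every term $w_{a_\nu}h_\nu^2$ vanishes over $\bar x$. When $w_{a_\nu}(\bar x)>0$, subtract a constant of size $O(r^{-\infty})$ from the truncation of $h_\nu$, so that it vanishes there too. Then $s(\bar x)=0$, and $\nabla s(\bar x)$ is in the span of the gradients of the active constraints, equalities included. The same holds for $F$, which is minimized at $\bar x$.

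Consequently $E(w(x))-\sum\lambda_ig_i$ vanishes to second order at $\bar x$, for suitable coefficients $\lambda_i$ on the active constraints. Markov's inequality on the box of the $w_a$, together with LICQ, gives $\lambda_i=O(r^{-\infty})$. Taylor's formula in $w$, and Markov's inequality again, give
$$
E(w(x))-\sum\lambda_ig_i=\sum_{j,l}(x_j-\bar x_j)(x_l-\bar x_l)\,E_{jl}(w(x)),
$$
with $\deg E_{jl}\lesssim k$ and $|E_{jl}|_1=O(r^{-\infty})$. By Cauchy–Schwarz and $1-T^2\in Q_{r-1}$,
$$
\big|L\big((x_j-\bar x_j)(x_l-\bar x_l)T\big)\big|\le L(\|x-\bar x\|^2).
$$
Since $L(g_{\mathcal I})\ge0$ and $L(g_{\mathcal E})=0$, item 2 follows. ∎

**Remark 2.3 (Relation with the literature).** Truncating a smooth sum of squares is the method of Bach and Rudi [2], also used in [3]. Turning constraints into new variables is a standard device; see [12]. The relative bound in item 2 is what will give exactness rather than a small error.

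## 3 Flat points

In this section, we identify the obstruction to an $\varepsilon$-certificate.

In a chart, a set $N\subseteq\{1,\dots,m\}$ defines the face $\{z\ge0: z_l=0\text{ for }l\notin N\}$. We write $\nabla_N$ and $\nabla_N^2$ for the gradient and Hessian along it. We denote by $\mu_1\le\mu_2$ the two least eigenvalues of a symmetric matrix.

**Definition 3.1.** Let $C_1\ge1$, and let $i\ne j$ be in $N$. A point $p$ of the face is *soft* for $F$, of type $(N,i,j)$, if
$$
p_l\ge\delta/C_1\ \ (l\in N),\qquad p_j\le C_1p_i,\qquad\|\nabla_NF(p)\|\le C_1\delta,
$$
and if, with $P=\operatorname{diag}(1/p_l)_{l\in N}$, the matrix $H=\nabla^2_NF(p)+C_1\delta P$ satisfies
$$
H\succeq\delta P,\qquad\mu_1(H)\le C_1^2\delta/p_i,\qquad\mu_2(H)\le C_1^2\delta/p_j .\tag{4}
$$
The point is *flat* if moreover $|F(p)|\le C_1\delta^2$. The *flat mass* of $F$ is
$$
W(F)=\sum_{\text{charts}}\ \sum_{N,i,j}\ \int_{p\text{ flat of type }(N,i,j)}\delta^{1-|N|}(p_ip_j)^{-1/2}\,dp .
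$$

Note that $\delta I\preceq C\delta P\preceq CH$. Hence softness persists, with a larger $C_1$, when the gradient and Hessian change by $O(\delta)$. It also persists when $\theta I$ is added to the Hessian, for $0\le\theta\le\delta/p_i$.

**Theorem 3.2 (Certificate or flat mass).** *For suitable constants in Definitions 2.1 and 3.1, the following holds. Let $F,F'$ be bounded polynomials with $F\ge0$ on $K$ and $\|F-F'\|\le\delta^2$. If $F$ has no $\varepsilon$-certificate, then $W(F')\gtrsim1$.*

The proof uses two lemmas. The first adapts the elimination step of Fefferman and Phong [7] to admissible functions, and stops it at scale $\varepsilon$.

**Lemma 3.3 (Elimination).** *Let $G$ be admissible on $\Delta(a,\varrho)\subset\mathbb C^k$ and nonnegative at real points, with $a\ge0$, $\varepsilon\lesssim\varrho\lesssim1$ and $|G|\lesssim\varrho^4$. There is $\varrho'$ with $\varepsilon\lesssim\varrho'\le\varrho/2$ such that one of the following holds on $\Delta(a,\varrho')$, with $h$ admissible and $|h|\lesssim1$.*

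1. *$G=h^2$.*
2. *For some $l$, writing $u=(u_l,u')$, we have $G=G'(u')+h^2$ or $G=G'(u')+u_l^2h^2$. Here $G'(u')=G(X(u'),u')$ for an admissible $X$ whose graph lies in $\Delta(a,\varrho/2)$, and*
$$
\partial_lG(X(u'),u')=0,\qquad|X-a_l|\lesssim\varrho',\qquad|G'|\lesssim\varrho'^4 .
$$
*Moreover, either $X\equiv0$, or $X\gtrsim\varrho'$ at real points.*
3. *$\varrho'\asymp\varepsilon$ and $|G|\lesssim\varepsilon^4$.*

*Proof.* Put $s=\max\{\varepsilon,G(a)^{1/4},\|\nabla^2G(a)\|^{1/2}\}$. Cauchy's estimates give $s\lesssim\varrho$, and bound the fourth derivatives of $G$ on $\Delta(a,\varrho/2)$.

For real $\|v\|\le cs$, nonnegativity bounds the odd part of $G(a+v)$ by its even part, which is $O(s^4)$. Thus $\|\nabla G(a)\|\lesssim s^3$ and $\|\nabla^3G(a)\|\lesssim s$. It follows that $|G|\lesssim s^4$ on $\Delta(a,cs)$.

Let $\tau>0$ be a small constant. If $s=\varepsilon$, case 3 holds. If $G(a)\ge\tau s^4$, then $\operatorname{Re}G>0$ on $\Delta(a,c\tau s)$, and case 1 holds.

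Otherwise $G(a)<\tau s^4$ and $\|\nabla^2G(a)\|=s^2$. Using $G(a\pm v)\ge0$ with $\|v\|=c\tau^{1/4}s$, we get
$$
\|\nabla G(a)\|\le C\tau^{1/4}s^3,\qquad\nabla^2G(a)\succeq-C\tau^{1/2}s^2I,
$$
with $C$ independent of $\tau$. Taking the trace shows that $\partial_l^2G(a)\ge s^2/(2k)$ for some $l$.

Choose $c'>0$, independent of $\tau$, so that $|\partial_l^2G-\partial_l^2G(a)|\le\partial_l^2G(a)/4$ on $\Delta(a,c's)$. On this polydisc $\partial_lG$ is injective in $u_l$. Take $\tau$ and $\varrho'/s$ small. For $u'\in\Delta(a',\varrho')$, Rouché's theorem gives a zero $X(u')$ of $\partial_lG$ with $|X-a_l|\le c's/2$. By uniqueness, $X$ is admissible. Taylor's formula gives
$$
G=G'+(u_l-X)^2U,\qquad\operatorname{Re}U>0,\quad|U|\lesssim s^2 .
$$

If $a_l<c's$, the $u_l$-disc contains $0$. Evenness then forces $X\equiv0$, and we take $h=\sqrt U$. If $a_l\ge c's$, that disc is disjoint from its reflection, so $h=(u_l-X)\sqrt U$ is admissible. In this case $X\ge c's/2$ at real points. ∎

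**Lemma 3.4 (One variable).** *Let $G$ be as in Lemma 3.3, with $k=1$. On $\Delta(a,\varrho/4)$ it is a sum of four terms $h^2$ or $u^2h^2$, with $h$ admissible and $|h|\lesssim1$.*

*Proof.* We may assume $G\not\equiv0$. Write $h^*(u)=\overline{h(\bar u)}$. The real zeros of $G$ have even order, and the others come in conjugate pairs. Hence $G=BB^*G_0$, where $B$ is a Blaschke product and $G_0$ is zero-free, positive on the diameter and bounded by $\sup|G|$. With $h=B\sqrt{G_0}$,
$$
G=\Big(\frac{h+h^*}2\Big)^2+\Big(\frac{h-h^*}{2\mathrm i}\Big)^2 .
$$
This suffices if $a\ge\varrho/4$. Otherwise, apply it on $\Delta(0,3\varrho/4)$, where $G$ is even, and average over $u\mapsto-u$. Each square splits into the squares of its even and odd parts. An odd part is $u$ times an even function, which is bounded by Schwarz's lemma. ∎

*Proof of Theorem 3.2.* At each centre $a$, start with $G=\tilde F$ and a fixed radius. Apply Lemma 3.3 repeatedly, replacing $G$ by $G'$ in case 2. If case 1 occurs, or at most one variable remains, we obtain the local certificate. So at some centre, case 3 occurs with at least two variables left.

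There $G=\tilde F\circ\Psi$, where $\Psi$ parametrizes a graph over the remaining variables. By Cauchy's estimates, its Jacobian $\Psi'$ is bounded on $\Delta(a,\varrho'/2)$. By induction, the derivatives of $\tilde F$ in the eliminated variables vanish on the graph. Hence its other first derivatives are those of $G$, and
$$
\nabla^2G=\Psi'^{\top}\,\nabla^2\tilde F\,\Psi' .
$$

Let $N$ index the components of $\Psi$ that are not identically zero. Take real $v$ with $\varrho'/4<v_l-a_l<\varrho'/2$ for each remaining $l$, and set $u=\Psi(v)$. Then $u_l\gtrsim\varepsilon$ for $l\in N$. Also,
$$
\tilde F(u)\lesssim\varepsilon^4,\qquad\|\nabla\tilde F(u)\|\lesssim\varepsilon^3,\qquad\|\nabla^2G(v)\|\lesssim\varepsilon^2,\qquad\nabla^2\tilde F(u)\succeq-C\varepsilon^2I .
$$
The last bound follows from $\tilde F(u+\xi)+\tilde F(u-\xi)\ge0$ for $\|\xi\|=\varepsilon$.

Put $p_l=u_l^2$. Then $\partial_lF(p)=\partial_l\tilde F(u)/(2u_l)=O(\delta)$ for $l\in N$. The $N$-block of $\nabla^2\tilde F(u)$ equals
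$$
4P^{-1/2}\,\nabla_N^2F(p)\,P^{-1/2}+2\operatorname{diag}\nabla_NF(p).
$$
So $H\succeq\delta P$ if $C_1$ is large.

Choose remaining indices $i\ne j$ with $a_i\ge a_j$, so that $p_j\lesssim p_i$. Consider the plane spanned by $P^{-1/2}\partial_i\Psi$ and $P^{-1/2}\partial_j\Psi$. A vector $\xi$ in it is determined by $(\xi_i,\xi_j)$, and satisfies
$$
\xi^\top H\xi\le CC_1\delta\,(\xi_i^2/p_i+\xi_j^2/p_j).
$$
The Courant–Fischer theorem now gives (4), so $p$ is flat for $F$. After enlarging $C_1$, all points of the face within $c\delta$ of $p$ are flat for $F'$.

As $(v_i,v_j)$ varies, $(p_i,p_j)$ sweeps a rectangle of area $\asymp\delta\sqrt{p_ip_j}$, on which $p_i$ and $p_j$ vary by bounded factors. Thickening by $c\delta$ in the other $|N|-2$ coordinates gives flat points of measure $\gtrsim\delta^{|N|-1}\sqrt{p_ip_j}$. Thus $W(F')\gtrsim1$. ∎

**Corollary 3.5 (Error bounds).** *For bounded $f$ we have $e_r\lesssim\delta^2$. If $f-f^\star$ has no flat point, then $e_r=O(r^{-\infty})$.*

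*Proof.* The polynomial $f-f^\star+2C_1\delta^2$ never has a flat point. Both claims follow from Theorem 3.2 and Proposition 2.2. ∎

The first bound is the rate announced in [5], up to a factor $r^{4\eta}$. We need the form above because it is uniform in $f$.

## 4 Point estimation near the minimizer

In this section, we show that the radius of the α-test is comparable to the curvature at $x^\star$.

We use the following facts from [13]. Put
$$
\gamma=\sup_{k\ge2}\big\|J(\zeta)^{-1}\Phi_{\mathcal A}^{(k)}(\zeta)/k!\big\|^{1/(k-1)},\qquad\alpha=\beta\gamma .
$$
Then $\alpha\le\hat\alpha$. If $\alpha\le\alpha_0$, Newton's method converges to a zero $\zeta'$ with
$$
\|\zeta-\zeta'\|\le2\beta,\qquad\gamma\|\zeta-\zeta'\|\le\tfrac14\big(1+\alpha-\sqrt{1-6\alpha+\alpha^2}\big)<\tfrac14 .\tag{5}
$$

Let $\mathcal A^\star$ be the active set at $x^\star$. Let $\sigma$ be the minimum of $1$ and the eigenvalues of the Hessian of $f$ along the face of $x^\star$. Changing the chart changes $\sigma$ by a bounded factor.

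**Lemma 4.1 (Radius of the test).** *Let $f$ be bounded, with a unique minimizer $x^\star$ satisfying strict complementarity and $\sigma>0$.*

1. *If $\|x-x^\star\|\le c\sigma$, then $x$ passes with $\mathcal A^\star$.*
2. *Suppose $\mathcal A^\star\ne\emptyset$ and $\|x-x^\star\|\le c$. If $x$ passes with $\mathcal A$, then $\mathcal A=\mathcal A^\star$ and $\|x-x^\star\|\lesssim\sigma$.*

*Proof.* Let $\zeta^\star$ be the optimal primal-dual pair. Split the primal space into the tangent space of the face and its orthogonal complement. Since LICQ holds uniformly on $K$, block elimination gives $\|J(\zeta^\star)^{-1}\|\asymp1/\sigma$. LICQ also gives $\|\zeta-\zeta^\star\|\lesssim\|x-x^\star\|$ when $\mathcal A=\mathcal A^\star$.

*Item 1.* Within distance $c\sigma$ of $\zeta^\star$ we have $\|J^{-1}\|\lesssim1/\sigma$, and each Newton step at least halves the distance to $\zeta^\star$. Thus $\beta\lesssim\|x-x^\star\|$ and $\hat\alpha\lesssim\beta/\sigma$. This is at most $\alpha_0$ for small $c$.

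*Item 2.* The limit has primal part $x^\star$, so $\mathcal A\subseteq\mathcal A^\star$. Uniqueness of multipliers and strict complementarity give equality. As $\Phi_{\mathcal A}$ contains a constraint, $\|\Phi_{\mathcal A}\|_p\gtrsim1$. The test therefore gives $\beta\|J(\zeta)^{-1}\|\lesssim1$. By (5),
$$
\|J(\zeta)^{-1}J(\zeta^\star)-I\|\le\sum_{k\ge2}k4^{1-k}=\tfrac79 .
$$
Hence $\|J(\zeta)^{-1}\|\gtrsim\|J(\zeta^\star)^{-1}\|\asymp1/\sigma$, and $\|x-x^\star\|\le2\beta\lesssim\sigma$. ∎

## 5 Failure probabilities of the hybrid method

In this section, we state and prove the main result.

### 5.1 Statement

**Theorem 5.1 (Sharp failure exponents).** *Assume (A1) and (A2). Let $f$ be uniformly distributed in the unit ball of $\mathcal P_d$, with $d\ge2$. As $r\to\infty$:*

1. *$p_r^{\rm all}\le p_r^{\rm id}\le p_r^{\rm ex}\le r^{-4+o(1)}$ and $p_r^{\rm all}\le r^{-6+o(1)}$.*

*If moreover $d\ge4$ and $K$ has a corner, then:*

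2. *$p_r^{\rm ex}=r^{-4+o(1)}$, $\ p_r^{\rm id}=r^{-4+o(1)}$, $\ p_r^{\rm all}=r^{-6+o(1)}$, and $\ \mathbb E\,e_r=r^{-8+o(1)}$.*

We add a few comments.

- The proof only uses volumes. It covers any bounded, compactly supported density that is bounded below near $0$.
- In case 2, the first exact order has finite moments of every order below $4$, and infinite moments of every order above $4$.
- To obtain the exponent $6$, it suffices to try the subsets of $\{i:g_i(x_r)\le\tau\}$ for any fixed $\tau>0$. Indeed, success is proved through Lemma 4.1, item 1, where $c$ may be decreased.
- The theorem concerns one order $r$, solved to optimality, with $K$ and $d$ fixed. Passing the test produces the global minimizer, but does not by itself certify global optimality.

### 5.2 Upper bounds

We first bound the probability that a given point is soft.

**Lemma 5.2 (Soft points are rare).** *Fix $p$ and a type $(N,i,j)$. The polynomials in a fixed ball of $\mathcal P_d$ for which $p$ is soft have volume $\lesssim\delta^{|N|+3}(p_ip_j)^{-3/2}$.*

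*Proof.* Since $d\ge2$, the linear map $f\mapsto(\nabla_Nf(p),\nabla_N^2f(p))$ is onto, uniformly in $p$. The gradient condition contributes $\delta^{|N|}$.

The matrix $H$ is a bounded translate of the Hessian. By (4), a unit eigenvector $\xi$ for $\mu_1(H)$ satisfies $\delta\xi_j^2/p_j\le\mu_1(H)$. So $|\xi_j|\lesssim(p_j/p_i)^{1/2}$. In Weyl's integration formula, the eigenbasis is Haar distributed and the eigenvalue density is $\lesssim\mu_2-\mu_1\le\mu_2$. The matrices in question therefore have volume
$$
\lesssim\frac{\delta}{p_i}\Big(\frac{\delta}{p_j}\Big)^2\Big(\frac{p_j}{p_i}\Big)^{1/2}=\delta^3(p_ip_j)^{-3/2}.\qquad∎
$$

The next lemma is the source of the gain from Newton's method: failure costs an extra factor $p_i$.

**Lemma 5.3 (Flat points that defeat Newton's method).** *Fix $p$ and a type $(N,i,j)$. The probability that $p$ is flat for $f-f^\star$ and that $x_r$ passes with no $\mathcal A$ is*
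$$
\lesssim p_i\log(1/\delta)\cdot\delta^{|N|+3}(p_ip_j)^{-3/2}.
$$

*Proof.* Identify $p$ with a point of $K$. On this event, let $D$ be a power of two comparable to $\delta+\|x_r-p\|+\|x^\star-p\|$. There are $O(\log(1/\delta))$ possible values. Lemma 4.1 gives $\sigma\lesssim\|x_r-x^\star\|\lesssim D$.

If $D$ is small, then $x^\star$ lies in the chart of $p$, and the Hessians at the two points differ by $O(D)$. Hence:

**(a)** Either $D\gtrsim1$, or some principal submatrix of the chart Hessian $\nabla^2f(p)$ has an eigenvalue $O(D)$.

For a signed coordinate vector $e$ of $\mathbb R^n$, define
$$
m_e(f)=\inf\Big\{\frac{f(x)-f(p)+C_1\delta^2}{\langle e,x-p\rangle}:\ x\in K,\ \langle e,x-p\rangle>0\Big\}.
$$
By flatness, the numerator is nonnegative on $K$. With $\bar m=\min(m_e(f),1)\ge0$, the bounded polynomial $f-f(p)+C_1\delta^2-\bar m\langle e,x-p\rangle$ is therefore nonnegative on $K$. Evaluate it at $x^\star$, and apply Corollary 3.5 to it along a minimizing sequence for $\rho_r(f)$. We obtain
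$$
\bar m\langle e,x^\star-p\rangle\le C\delta^2,\qquad\bar m\langle e,x_r-p\rangle\le C\delta^2 .
$$
Unless $D\lesssim\delta$, one of these inner products is $\gtrsim D$ for some $e$. Hence:

**(b)** Either $D\lesssim\delta$, or $0\le m_e(f)\lesssim\delta^2/D$ for some $e$.

Fix $D$, $e$ and the submatrix. Let $S$ be the set of $f$ in the unit ball for which $p$ is soft and (a) and (b) hold. Let $q$ be a bounded quadratic polynomial with zero gradient and identity chart Hessian at $p$. Consider the translations
$$
f\mapsto f+\theta\langle e,x\rangle+\theta'q,\qquad(\theta,\theta')\in[0,\delta]\times[0,\delta/p_i].
$$
They map $S$ into the set $S'$ of polynomials in a larger fixed ball for which $p$ is soft with a larger constant.

Fix $f\in S'$, and consider the pairs in this rectangle with $f-\theta\langle e,x\rangle-\theta'q\in S$. The eigenvalues in (a) move by $-\theta'+O(\delta)$, so $\theta'$ is confined to a set of measure $O(D)$. For each $\theta'$, the quantity $m_e$ moves by exactly $-\theta$, so $\theta$ is confined to a set of measure $O(\delta^2/D)$. These two bounds hold trivially when $D\gtrsim1$ and $D\lesssim\delta$, respectively. Fubini's theorem gives
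$$
(\delta^2/p_i)\operatorname{vol}S\lesssim\delta^2\operatorname{vol}S' .
$$
Apply Lemma 5.2 to $S'$, and sum over $D$, $e$ and the submatrices. ∎

*Proof of Theorem 5.1, item 1.* If $e_r=0$, then almost surely $x_r=x^\star$. In that case $\omega(x_r)=0$ and $\mathcal A(x_r)=\mathcal A^\star$, so $x_r$ passes. This proves $p_r^{\rm all}\le p_r^{\rm id}\le p_r^{\rm ex}$.

Let $\Gamma(f)$ be the largest $t\le1$ such that $f-f^\star\ge tV_{x^\star}$ on $K$, with $\Gamma=0$ if the minimizer is not unique. By strict complementarity and the second-order condition, $\Gamma>0$ almost surely.

The sets $\{\|f\|\le1:\Gamma(f)<t\}$ thus form a semialgebraic family whose volume tends to $0$ with $t$. Their inradius is a semialgebraic function of $t$ tending to $0$, hence is $O(t^c)$. Their boundaries lie in hypersurfaces of bounded degree. The $s$-neighbourhood of such a hypersurface meets the unit ball in volume $O(s)$ [16]. Therefore $\mathbb P(\Gamma<t)\lesssim t^c$.

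Take $t=r^{-M}$, with $M$ so large that $\mathbb P(\Gamma<t)\lesssim r^{-6}$ and $\|tV_{x^\star}\|\le\delta^2$. When $\Gamma\ge t$, the polynomial $F=f-f^\star-tV_{x^\star}$ is nonnegative on $K$ and vanishes at $x^\star$. If it has an $\varepsilon$-certificate, Proposition 2.2 gives, for every feasible $L$,
$$
L(f)-f^\star\ge\big(t-O(r^{-\infty})\big)L(V_{x^\star})\ge0 .
$$
By Theorem 3.2, $e_r>0$ thus implies $W(f-f^\star)\gtrsim1$, outside an event of probability $O(r^{-6})$.

Take the expectation of $W$, first over all $f$ and then over those for which $x_r$ passes with no $\mathcal A$. Lemmas 5.2 and 5.3 give
$$
\begin{aligned}
p_r^{\rm ex}&\lesssim r^{-6}+\delta^4\iint_{[c\delta,C]^2}\frac{dp_i\,dp_j}{p_i^2\,p_j^2}\lesssim\delta^2,\\
p_r^{\rm all}&\lesssim r^{-6}+\delta^4\log\frac1\delta\iint_{[c\delta,C]^2}\frac{dp_i\,dp_j}{p_i\,p_j^2}\lesssim\delta^3\log^2\frac1\delta .
\end{aligned}\tag{6}
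$$
Since $\delta=r^{-2+2\eta}$ and $\eta$ is arbitrarily small, item 1 follows. ∎

**Remark 5.4 (Sets without corners).** If $K$ has no corner, at most one chart coordinate can be small. The first line of (6) then gives $p_r^{\rm ex}\le r^{-6+o(1)}$. So, for $d\ge4$, the exponent is $4$ exactly when $K$ has a corner. If $\mathcal I=\emptyset$, the same line gives $p_r^{\rm ex}\le r^{-8+o(1)}$. We do not claim that these two bounds are sharp.

### 5.3 Lower bounds

We now reproduce Example 1.1 at an arbitrary corner. Put $\delta_0=r^{-2}$, so that $\delta=r^{2\eta}\delta_0$.

By LICQ, there is a point where exactly two inequalities are active, say $g_1$ and $g_2$. Translate it to $0$. We use coordinates $(t_1,t_2,y)$ on a small box, where $t_i=g_i$ and $y$ consists of $m-2$ of the $x_j$.

Let $T_3$ be the cubic Taylor polynomial of $g_1g_2+g_2^2+\|y\|^2$ at $0$. For large $M$,
$$
T_3+M\|x\|^4\ge g_1g_2+g_2^2+\|y\|^2+\|x\|^4\quad\text{on }K .
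$$
Let $f_0$ be a small positive multiple of the left side, lying in the interior of the unit ball.

For $f$ in a small fixed neighbourhood of $f_0$, we have $f-f^\star\gtrsim1$ on $K$ outside the box. Inside it, $f$ is strongly convex in $y$, with a minimizer $Y_f(t)$ that is analytic in $(t,f)$. Put
$$
\phi(t)=f(t,Y_f(t)).
$$
For $f=f_0$, this is a positive multiple of $t_1t_2+t_2^2+O(\|t\|^4)$, and $\phi(t_1,0)\gtrsim t_1^4$. After shrinking the box and then the neighbourhood, the following hold.

- The derivatives $\partial_1\partial_2\phi$, $\partial_2^2\phi$ and $\partial_1^4\phi$ are positive and $\asymp1$.
- The map $\Pi(f)=(\partial_1\phi,\partial_2\phi,\partial_1^2\phi,\partial_1^3\phi)(0)$ is a submersion, and $\Pi(f_0)=0$. Indeed, the derivative of $\phi$ in a direction $h\in\mathcal P_d$ is $h(t,Y_f(t))$.
- Let $\ell$ be the differential of $g_2-g_1$ at $0$. Along $f+\theta\ell$, the value $\partial_1\phi(0)$ decreases and $\partial_2\phi(0)$ increases, at rates between $1/2$ and $2$.

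We use a theorem of Sadullaev [11]. Let $A$ be a connected complex submanifold of $\mathbb C^n$, not necessarily closed, contained in an algebraic set of the same dimension. Let $E,E'\subset A$ be compact, with $E$ not pluripolar in $A$. Then $\sup_{E'}|q|\le C^{\deg q}\sup_E|q|$ for all polynomials $q$. We take for $A$ the complexified chart, and for $E$ a real box contained in $K$.

**Lemma 5.5 (Error at a corner).** *There is $c_0>0$ such that, for large $r$, the conditions $\|f-f_0\|\le c_0$ and $\|\nabla\phi(0)\|\le c_0\delta_0$ imply $\rho_r(f)\le\phi(0)-c_0\delta_0^2$.*

*Proof.* Otherwise there are sequences $r\to\infty$ and $f\to f_0$ with $\nabla\phi(0)=o(\delta_0)$ and $\rho_r(f)>a=\phi(0)-o(\delta_0^2)$. By (1), $f-a\in Q_{r+C}$. Restricting a representation to the surface $y=Y_f(t)$ gives
$$
\phi-a=S_0+t_1S_1+t_2S_2 .
$$
Here $S_0$ absorbs the inactive constraints, and each $S_l$ is nonnegative on a full real neighbourhood of $0$.

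Each of the three terms comes from a polynomial of degree $O(r)$ with values in $[0,C]$ on $K$. By Sadullaev's theorem, it has modulus at most $e^{Cr}$ on a fixed complex bidisc. For small $t\ge0$, it is also at most $\phi-a\lesssim(\delta_0+\|t\|)^2$.

Substitute $t_l=u_l^2$, and multiply the term by
$$
r^4\prod_{l=1,2}\Big(\frac{\sin ru_l}{ru_l}\Big)^4 .
$$
The product is $O(1)$ on a fixed real square and at most $e^{Cr}$ on the corresponding bidisc. The two-constants theorem, applied in each variable, bounds it by $O(1)$ for $|u_1|,|u_2|\le1/r$. On that set the sine factors are bounded away from zero.

Thus each term, multiplied by $\delta_0^{-2}$, is uniformly bounded on the unit bidisc in $\tau=t/\delta_0$. By Montel's theorem, a subsequence yields
$$
c(\tau_1\tau_2+\tau_2^2)=\bar S_0+\tau_1\bar S_1+\tau_2\bar S_2,
$$
with $\bar S_l$ analytic and nonnegative near $0\in\mathbb R^2$.

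Now $\bar S_0(0)=0$, so $\nabla\bar S_0(0)=0$. Comparing linear terms gives $\bar S_1(0)=\bar S_2(0)=0$, so their gradients vanish as well. The indefinite form on the left is therefore the quadratic part of $\bar S_0\ge0$, a contradiction. ∎

**Remark 5.6 (Relation with the literature).** Deriving degree lower bounds from polynomial growth inequalities goes back to Stengle [15]. The obstruction at a corner of the square was quantified by Baldi and Slot [4], and its sharp size is announced in [5]. Lemma 5.5 holds at any regular corner and is stable under perturbation of $f$.

*Proof of Theorem 5.1, item 2.* Set $\Lambda=r^{9\eta}$ and $\kappa=\Lambda^{-4}$. Choose $b\in[(\kappa\delta_0)^{2/3},\kappa]$, and put
$$
D=\delta_0/\sqrt b,\qquad\Theta=\Lambda bD .
$$
Then $\kappa D\le b$, $D^2\le b$, $D\ge\delta_0$ and $\Lambda D=o(1/r)$.

*Step 1: a family of instances.* Let $\Sigma$ be the set of polynomials near $f_0$ whose image under $\Pi$ lies in
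$$
\{0\}\times[c_0\delta_0/2,\,c_0\delta_0]\times[b,2b]\times[\kappa,2\kappa].
$$
It is a piece of a fixed hypersurface transversal to $\ell$, and has area $\asymp\delta_0b\kappa$. Consider $f\in\Sigma+\theta\ell$ with $0\le\theta\le\Theta$. Since $\Theta=o(b)$, for $t\ge0$ in the box we have
$$
-\partial_1\phi(0)\asymp\theta,\qquad\partial_2\phi(t)\gtrsim\delta_0+t_1+t_2,\qquad\partial_1^2\phi(t_1,0)\asymp b+\kappa t_1+t_1^2 .\tag{7}
$$

The minimizer therefore has $t=(t^\star,0)$, where $bt^\star+\kappa t^{\star2}+t^{\star3}\asymp\theta$. It follows that
$$
t^\star\lesssim\Lambda D,\qquad\text{and}\qquad t^\star\gtrsim\Lambda^{1/3}D=r^{3\eta}D\ \text{ if }\theta=\Theta .
$$
For $\theta>0$ we have $\mathcal A^\star=\{2\}$, strict complementarity holds, and $0<\sigma\lesssim\Lambda^2b$.

By (7), in the box
$$
f-f^\star\gtrsim b(t_1-t^\star)^2+t_2(t_1+t_2)+\|y-Y_f(t)\|^2 .\tag{8}
$$
Hence $f-f^\star\gtrsim b\|x-x^\star\|^2$ on $K$. Apply Corollary 3.5 to $f-cb\|x-x^\star\|^2$, and use $\|L(x)-x^\star\|^2\le L(\|x-x^\star\|^2)$. This gives
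$$
\|x_r-x^\star\|\lesssim\delta/\sqrt b=r^{2\eta}D .\tag{9}
$$

*Step 2: the error at the two endpoints.* At $\theta=0$ we have $f^\star=\phi(0)$. So $e_r\ge c_0\delta_0^2$ by Lemma 5.5.

At $\theta=\Theta$, we claim that $f-f^\star$ has no flat point. By (8), such a point would have $|t_1-t^\star|\lesssim r^{2\eta}D$. Then $t_1\gtrsim r^{3\eta}D\ge r^\eta\delta$, and $t_2\lesssim\delta^2/t_1=o(\delta)$. Nonzero coordinates of a flat point are $\gtrsim\delta$, so $t_2=0$.

Its face is thus $\{g_2=0\}$, and $\delta P=o(1)$. By (4), the Hessian of $f$ along the face is $o(1)$ on a two-dimensional subspace. As the gradient along the face is $O(\delta)$, this remains true in the coordinates $(t_1,y)$. It contradicts strong convexity in $y$, which proves the claim. Corollary 3.5 now gives $e_r=O(r^{-\infty})$ at $\theta=\Theta$.

*Step 3: the first moments miss the minimizer.* By (2) and Step 2, along almost every segment of the family
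$$
\int_0^\Theta\|x_r-x^\star\|\,d\theta\gtrsim\delta_0^2=\Theta D/\Lambda .
$$
For small $c$, at least half of this integral comes from values of $\theta$ where
$$
\|x_r-x^\star\|\ge cD/\Lambda .\tag{10}
$$
By (9), these values have measure $\gtrsim r^{-2\eta}\delta_0^2/D$. Integrating over $\Sigma$, we find that (10) holds on a set of volume
$$
\gtrsim r^{-2\eta}\,\delta_0^2\,b^{3/2}\kappa .\tag{11}
$$

*Step 4: all active sets.* Take $b=(\kappa\delta_0)^{2/3}$, so that $D=\Lambda^4b$. Then (10) gives $\|x_r-x^\star\|\gtrsim\Lambda^3b\gtrsim\Lambda\sigma$. By (9) and Lemma 4.1, $x_r$ passes with no $\mathcal A$. Thus (11) gives $p_r^{\rm all}\gtrsim r^{-6-74\eta}$.

*Step 5: the estimated active set.* Take $b=\kappa$, so that the bound (11) equals $r^{-4-92\eta}$. Suppose that (10) holds and that $x_r$ passes with $\mathcal A(x_r)$. By Lemma 4.1, $1\notin\mathcal A(x_r)$. We have $|g_1(x_r)|\lesssim\Lambda D=o(1/r)$ and $\omega(x_r)\lesssim\|x_r-x^\star\|=o(1)$. The definition of $\mathcal A(x_r)$ therefore forces $\omega(x_r)<e^{-r}$.

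Choose $\lambda$ with residual below $e^{-r}$. Complementarity and approximate feasibility give $\lambda_i|g_i(x_r)|\lesssim e^{-r}(1+\|\lambda\|)$ for $i\in\mathcal I$. The inequalities other than $g_1,g_2$ are bounded away from zero at $x_r$. Stationarity and LICQ thus give $\|\lambda\|\lesssim1$, and the multipliers of those other inequalities are $O(e^{-r})$.

Hence $x_r$ is within $O(e^{-r})$ of a point $(t,Y_f(t))\in K$ with
$$
\partial_i\phi(t)\ge-O(e^{-r}),\qquad t_i\,\partial_i\phi(t)=O(e^{-r})\qquad(i=1,2).
$$
By (7), first $t_2=O(r^{-\infty})$, and then
$$
b(t_1-t^\star)^2\lesssim(t_1-t^\star)\,\partial_1\phi(t_1,0)\le O(r^{-\infty}).
$$
So $\|x_r-x^\star\|=O(r^{-\infty})$, contradicting (10). We conclude that $p_r^{\rm ex}\ge p_r^{\rm id}\gtrsim r^{-4-92\eta}$.

*Step 6: the expected error.* Keep $b=\kappa$. By (2), (9) and Step 2, $e_r\ge c_0\delta_0^2/2$ for $\theta\le cr^{-2\eta}\delta_0^2/D$. These instances again have the volume in (11), so $\mathbb E\,e_r\gtrsim r^{-8-92\eta}$. Conversely, $\mathbb E\,e_r\lesssim\delta^2p_r^{\rm ex}\lesssim\delta^4$, by Corollary 3.5 and (6).

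Since $\eta$ is arbitrarily small, these bounds match those of item 1. ∎

## 6 Conclusions

On a regular feasible set with a corner, the probability that the order-$r$ relaxation is inexact is governed by pairs of almost degenerate inequality constraints. The relaxation cannot resolve such a pair below the scale $r^{-2}$, and the logarithmic active-set threshold does not resolve it either. The reduced KKT systems usually remain well conditioned on these instances. Trying the α-test on all subsets of the nearly active constraints exploits this, and improves the failure exponent from exactly $4$ to exactly $6$.
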